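# A dichotomy for ratio cut and maximum cut with polynomially bounded weights on minor-closed graph classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The ratio cut criterion for image segmentation is solvable in polynomial time on planar graphs and is NP-hard in general. The same is true of maximum cut, the problem obtained by linearizing it. We determine the complexity of both problems on every minor-closed class of graphs, for integer weights bounded by a polynomial in the number of nodes.

Call a graph *shallow apex* if it consists of a plane graph and one extra node whose neighbors lie on the outer face or on faces sharing an edge with it. If a minor-closed class contains all shallow apex graphs, then both problems are NP-hard on it (ratio cut under Turing reductions). On every other minor-closed class, both are solvable exactly in time polynomial in the number of nodes and the largest weight.

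## 1 Introduction

An image is commonly segmented by cutting a graph whose nodes are pixels and whose edges carry similarity weights. Minimum cuts favor small segments, so the cut value is often divided by a second objective. Hochbaum [11] showed that two such problems, ratio regions and a variant of normalized cut, are solvable in polynomial time on every graph. She contrasted them with the *ratio cut* of Wang and Siskind [20], which is polynomial on planar graphs and NP-hard in general. For this criterion, tractability depends on the graph, and we ask which graphs allow it.

To see what is at stake, take the 4-neighbor grid and add one node, whose edges express a preference of some pixels for the object or the background. If only border pixels are joined to this node, the graph is still planar. If all pixels may be joined to it, the minors of these graphs include all *apex graphs*, the graphs that become planar when one node is deleted. On apex graphs maximum cut is NP-hard [2]. We show that the transition occurs at the second row of pixels, and that there is no other source of hardness among minor-closed classes.

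A **shallow apex graph** consists of a plane graph and one extra node, the *apex*. Every neighbor of the apex must lie on the outer face or on a face that shares an edge with the outer face.

**Theorem 1.1.** *Let $\mathcal G$ be a minor-closed class of graphs.*

*(a) If $\mathcal G$ contains every shallow apex graph, then maximum cut and ratio cut are NP-hard on $\mathcal G$ with positive integer weights bounded by a polynomial in the number of nodes. For ratio cut the reduction is a Turing reduction, and all denominator weights equal 1.*

*(b) Otherwise, both problems with integer weights are solvable on $\mathcal G$ in time polynomial in the number of nodes and the largest weight. The polynomial depends on $\mathcal G$.*

In part (a) the graph is planar away from its border, so no crossing gadget can be placed in its interior. We instead build a planar network of integer heights in which many signals pass through one another. In part (b) we show that the graph decomposes into pieces that have bounded genus once a few nodes are *merged*. Deleting those nodes would not suffice, since their edges still contribute to the cut.

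## 2 Notation

Let $G=(V,E)$ have $n$ nodes and integer edge weights $w_{ij}$ of absolute value at most $W$. For $S\subseteq V$, let $\bar S=V\setminus S$, and let $C(S,\bar S)$ be the weight of the edges between $S$ and $\bar S$. For two weight functions $w^1,w^2$ we write $C_1,C_2$. The set of nodes outside $U$ with a neighbor in $U$ is $N(U)$.

A graph $H$ is a *minor* of $G$ if its nodes correspond to disjoint connected *branch sets* of $G$, with an edge between two branch sets for each edge of $H$. The *torso* of $G$ on $K\subseteq V$ is obtained from $G[K]$ by making $N(P)$ a clique for every component $P$ of $G-K$.

"Genus" always means Euler genus. We use three standard facts about it.

- A simple graph with $s$ nodes and genus $g$ has at most $3(s+g)$ edges, and at most $2(s+g)$ if it is bipartite.
- Merging two nodes raises the genus by at most 2.
- Among disjoint compact connected subsurfaces of a surface of genus $g$, at most $g$ are nonplanar.

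## 3 Three cut problems

### 3.1 Ratio cut

For nonnegative weights $w^1,w^2$, the problem is
$$\min\left\{\frac{C_1(S,\bar S)}{C_2(S,\bar S)} : C_2(S,\bar S)>0\right\}.$$
Wang and Siskind [20] solve it on planar graphs by repeated weighted matching.

### 3.2 Signed cut and maximum cut

The *signed cut* problem is $\min_{S\subseteq V}C(S,\bar S)$, with weights of either sign. *Maximum cut* maximizes $C(S,\bar S)$ for nonnegative weights.

Maximum cut is polynomial on planar graphs [10], on graphs with no $K_5$ minor [2], and on graphs excluding a fixed minor that can be drawn with one crossing [12]. With polynomially bounded weights it is polynomial on each fixed surface [9, 18]. Other algorithms are exponential only in a measure of distance from planarity [5, 7].

If $H$ is not an apex graph, the $H$-minor-free graphs include all apex graphs, and the problem is NP-hard [2]. Kamiński [12] identified the remaining apex graphs $H$ as the missing case for a dichotomy. Theorem 1.1 settles this case for polynomially bounded weights, and both outcomes occur (Section 8).

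The closest earlier classification concerns counting perfect matchings. It is due to Thilikos and Wiederrecht [19], with hardness by Curticapean and Xia [6]. We use the structure theorem of [19]. The boundary for cuts is different, since perfect matchings can be counted efficiently on all apex graphs.

### 3.3 Overview

| Graphs | Complexity | Reference |
|---|---|---|
| Planar | polynomial | [10, 20] |
| Excluding a minor with one crossing | polynomial | [2, 12] |
| Bounded genus | polynomial | [9, 18] |
| Excluding any fixed shallow apex graph as a minor | polynomial | Sections 6, 7 |
| Shallow apex | NP-hard | Section 5 |
| Apex | NP-hard | [2] |

*Table 1: Maximum cut with polynomially bounded weights.*

## 4 The solution approach

### 4.1 Linearizing the ratio

It is enough to classify signed cut.

**Lemma 4.1.** *If signed cut is solvable on a class in time polynomial in $n$ and $W$, then so are maximum cut and ratio cut. If signed cut is NP-hard on connected shallow apex graphs with polynomially bounded weights, then Theorem 1.1(a) holds.*

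**Proof:** Maximum cut is signed cut with negated weights. The optimal ratio is a fraction whose numerator and denominator are at most $n^2W$. A cut has ratio below $p/q$ exactly when it is negative for the weights $qw^1-pw^2$. A search over these fractions therefore solves ratio cut.

For hardness, replace every edge of weight $w>0$ by a path of two edges of weight $-w$. The path contributes $-2w$ if its ends are together and $-w$ if they are apart. Subdivision keeps the graph shallow apex. Negating all weights and deleting the zero edges gives a maximum cut instance.

For ratio cut, take any cut $S$ and reverse the signs of the weights on its edges, obtaining $w'$. The $w'$-value of a cut $T$ equals the $w$-value of $S\triangle T$ minus that of $S$. With $w^1=w'+W+1$ and $w^2=1$, this value is negative exactly when $T$ has ratio below $W+1$. One ratio cut call thus improves $S$ or proves it optimal, and $O(n^2W)$ calls suffice. ∎

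### 4.2 Two families of grids

Let $Y_t$ be obtained from the grid with $t$ rows and $3t$ columns, with top row $p_1,\dots,p_{3t}$, by adding the edges $[p_{3i-2},p_{3i}]$ and an apex adjacent to all nodes $p_{3i-1}$. This is a shallow apex graph.

The *shallow vortex grid* $X_t$ of [19] is the product of a cycle of length $4t$ with a path on $t$ nodes, together with the edges $[q_{4i-3},q_{4i-1}]$ and $[q_{4i-2},q_{4i}]$ on one boundary cycle $q_1,\dots,q_{4t}$.

**Lemma 4.2.** *Every shallow apex graph is a minor of some $Y_t$, and every $Y_t$ is a minor of some $X_{t'}$.*

**Proof:** We use a standard fact, obtained by approximating a drawing on a fine grid. A graph drawn in a disk, with $s$ terminals in order on the boundary, is a minor of every large enough grid, with the $i$th node of the top row in the branch set of the $i$th terminal.

Given a shallow apex graph, attach a pendant node $p_{3i-1}$ to the $i$th neighbor of the apex. If this neighbor is on the outer face, place isolated nodes $p_{3i-2},p_{3i}$ on the two sides of the pendant node. Otherwise, draw the pendant node next to an edge shared with the outer face. Subdivide that edge by $p_{3i-2},p_{3i}$, and delete the segment between them. Without the apex, the graph now lies in a disk with each triple consecutive on the boundary. Number the triples in boundary order and apply the fact. The extra edges and the apex of $Y_t$ restore the original graph as a minor.

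For the second claim, place eight terminals $q_1,\dots,q_8$ above each triple $p_1,p_2,p_3$ of the grid in $Y_t$. Add the edges $[p_1,q_2]$, $[q_4,q_5]$, $[q_7,p_3]$, a node $y$ adjacent to $q_3,q_6,p_2$, and an edge from $q_8$ to the next $q_1$. All of this can be drawn in a disk. With the crossing edges of $X_{t'}$, the path $p_1q_2q_4q_5q_7p_3$ supplies the edge $[p_1,p_3]$. The paths $q_1q_3yq_6q_8$ join into a single path, which we contract to the apex. ∎

### 4.3 Known results used

**(K1)** For fixed $g$, signed cut on graphs of genus at most $g$ is solvable in time polynomial in $n$ and $W$. This is [9] for orientable surfaces. Its reduction to the generating function of perfect matchings preserves the surface, and [18] evaluates that function on nonorientable surfaces as well. Embeddings can be found by [15].

**(K2)** [19] For each $t$ there is a $g_0$ such that every $X_t$-minor-free graph has a tree decomposition, computable in polynomial time, with the following property. Each bag, with its intersections with adjacent bags made into cliques, has genus at most $g_0$ after the deletion of at most $g_0$ nodes.

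**(K3)** (The two paths theorem; see [16].) Let a graph contain a cycle $uvwa$ but no two disjoint paths from $u$ to $w$ and from $v$ to $a$. Then one can find in polynomial time a set $K\supseteq\{u,v,w,a\}$ such that every component outside $K$ has at most three neighbors. Moreover, the torso on $K$ has a plane drawing with outer cycle $uvwa$ in which every such three-element neighborhood bounds a face.

**(K4)** [21] For three nodes $u,v,w$ of a graph, either there is a triangle minor with one of them in each branch set, or the deletion of some node leaves at most one of them in each component.

**(K5)** [13, 4] A set of nodes separating a node $r$ from a set $Y$, and avoiding both, is *important* if it is minimal and no separator of at most its size leaves a strictly larger set reachable from $r$. There are at most $4^k$ important separators of size at most $k$.

**(K6)** [14] For $k\le\gamma$ there is a $\theta$ with the following property. Suppose a graph has a tangle [17] of order at least $\theta$, and a set $Z$ of $k$ nodes is not contained in the small side of any separation of order less than $k$. Then there is a $\gamma\times\gamma$ grid minor in which each of the first $k$ branch sets of the top row contains a node of $Z$.

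## 5 Hardness on shallow apex graphs

Take an unweighted maximum cut instance with nodes $1,\dots,r$, edges $[u_i,v_i]$ with $u_i<v_i$ for $i=1,\dots,m$, and optimum $\mu$. As in [1],
$$\min_{a\in\{\pm1\}^m,\ b\in\{\pm1\}^r}\ \sum_{i=1}^m a_i(b_{u_i}-b_{v_i})=-2\mu. \tag{1}$$
We express this sum by heights on a plane graph, and then express the heights by a cut.

### 5.1 The height formulation

Let $\ell_j=r+1-j$. A *block* has nodes $(k,j)$ for $0\le j\le r$ and $|k|\le\ell_j$, drawn in row $k$ and column $j$. *Vertical* edges join $(k,j)$ to $(k+1,j)$. For $j\ge1$, a *horizontal* edge joins $(k,j-1)$ to $(k,j)$. Let $d(k,j)\in\{1,2\}$ be the number of vertical edges of the block at $(k,j)$. Define
$$h(k,j)=3(\ell_j-|k|),\qquad F(k,j)=\sum_{j'\ge j}d(k,j'),$$
where the sum runs over the existing nodes of row $k$.

Stack $m$ blocks, identifying the bottom node of each column with the top node of that column in the next block. Let $\tau_j$ be the top node of the whole column $j$. Add new nodes $z_1,\dots,z_r$ and the path
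$$\tau_0,\tau_1,z_1,\tau_2,z_2,\dots,\tau_r,z_r,$$
and join $z_r$ to the bottom of column 0. Together with column 0, these edges form the outer cycle of a plane graph. We call this cycle the *frame*.

Each edge $e$ has a bound $U_e$ and a cost $c_e$. Let $L=5mr+1$.

- The vertical edge from $(k,j)$ to $(k+1,j)$ has bound $h(k,j)+h(k+1,j)$ and cost 0.
- The horizontal edge ending at $(k,j)$ has bound 5 and cost $LF(k,j)$. In block $i$ this cost is increased by 1 if $k=0$ and $u_i<j\le v_i$.
- The added frame edges have bound 1 and cost 0.

For given $a,b$, consider the problem
$$
\begin{array}{lll}
(\mathrm H_{a,b})\quad\min & \sum_{e=[u,v]}c_e\,|x(u)-x(v)| & \\
\text{subject to} & |x(u)-x(v)|\le U_e & \text{for all } e=[u,v],\\
& x(k,0)=(-1)^ka_i\,h(k,0) & \text{in block } i,\\
& x(\tau_j)=b_j,\quad x(z_j)=0 & \text{for } j=1,\dots,r,\\
& x \text{ integer}. &
\end{array}
$$

The idea is that the rows of block $i$ pull each column alternately up and down, according to $a_i$. The pulls cancel, so the column carries $b_j$ through the block unchanged.

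**Lemma 5.1.** *The optimal value of $(\mathrm H_{a,b})$ is $\sum_i a_i(b_{u_i}-b_{v_i})$ plus an explicit constant independent of $a,b$.*

**Proof:** Let $x$ be feasible. In block $i$ put $y(k,j)=(-1)^ka_i\,x(k,j)$. On a vertical edge $e=[u,v]$ we have $y(u)+y(v)=\pm(x(u)-x(v))\le U_e$. Summation by parts along the rows gives
$$
\begin{aligned}
\sum_{k,\ j\ge1}F(k,j)\,|x(k,j-1)-x(k,j)|
&\ge\sum_{k,\ j\ge1}F(k,j)\,\big(y(k,j-1)-y(k,j)\big)\\
&=\sum_{|k|\le\ell_1}F(k,1)h(k,0)-\sum_{e=[u,v]}\big(y(u)+y(v)\big)\\
&\ge\sum_{|k|\le\ell_1}F(k,1)h(k,0)-\sum_eU_e\ =:\ E_0 .
\end{aligned}
$$
Here $e$ ranges over the vertical edges of the block in columns $1,\dots,r$. Equality in all blocks fixes the difference across every such edge, and hence determines each column from its top node. So at most one feasible $x$ attains equality in all blocks.

Set $b_0=0$, and in block $i$ define
$$x^*(k,j)=b_j+(-1)^ka_i\,h(k,j).$$
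This is consistent between blocks, because $h$ vanishes at both ends of each column of a block. Every vertical edge satisfies $y(u)+y(v)=U_e$. On a horizontal edge,
$$y(k,j-1)-y(k,j)=3+(-1)^ka_i(b_{j-1}-b_j)\in[1,5].$$
Thus $x^*$ is feasible and attains equality. Its cost is
$$LmE_0+\sum_i\ \sum_{u_i<j\le v_i}\big(3+a_i(b_{j-1}-b_j)\big)<LmE_0+L.$$
By integrality, every other feasible solution costs at least $LmE_0+L$. Hence $x^*$ is optimal. The inner sum equals $3(v_i-u_i)+a_i(b_{u_i}-b_{v_i})$. ∎

The frame splits, at nodes of height zero, into intervals whose heights each depend on a single variable.

### 5.2 From heights to a cut

**Flows.** Form the planar dual, and let $o$ be the node of the outer face. Replace the dual of each edge $e$ by $U_e$ unit-capacity arcs in each direction, each of cost $c_e$. By planar duality, differences of integer heights are exactly the net flows of integer circulations.

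For each frame edge with prescribed difference $\Delta$, prescribe flow 1 on the first $|\Delta|$ arcs of the appropriate direction, and flow 0 on the others. Call this assignment on the arcs at $o$ the *pattern* of $(a,b)$. The cheapest 0–1 circulation with this pattern has the value of $(\mathrm H_{a,b})$.

**Degree three.** Replace each node other than $o$, of degree $d$, by $d$ concentric directed cycles. Extend each incident arc radially, keeping its direction, to the innermost cycle. All new arcs have capacity 1 and cost 0. Every balanced flow on the incident arcs can be routed: pair entering units with leaving units, and give each pair its own cycle.

At each new node of degree four, the two entering arcs are consecutive. Replace this node by two parallel tracks $s_1\to t_1$ and $s_2\to t_2$, with additional arcs $s_1\to s_2$ and $t_2\to t_1$. The entering arcs end at $s_1,s_2$, and the leaving arcs start at $t_1,t_2$. This gadget is planar and again routes every balanced flow.

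In the resulting network every node other than $o$ has three arcs: an arc $e$ in one direction and arcs $e',e''$ in the other.

**Cuts.** Let $G_0$ be the planar dual of this network. Cuts of $G_0$ correspond to arc sets of even degree at every node. Let $f$ be the indicator vector of such a set, and let $M$ exceed the sum of all arc costs. At each node other than $o$, add the linear penalty
$$M(f_{e'}+f_{e''}-f_e).$$
Since the degree is even, this is 0 when flow is conserved and $2M$ otherwise. The arc costs and penalties define signed weights on $G_0$.

**The border.** The edges dual to the arcs at $o$ form the outer cycle of $G_0$. Choose a node $v_0$ on this cycle that corresponds to a frame node of height zero, and put it in $\bar S$. A pattern then puts a node of the cycle in $S$ exactly when an odd number of used arcs lie between it and $v_0$.

The differences along each interval of the frame sum to zero, so each interval uses an even number of arcs. Consequently, each node of the cycle is of one of two kinds. Either its side is *constant* over all patterns, or it *switches* with the single variable of its interval.

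Add an apex, regarded as lying in $\bar S$, and join it to every constant node. Within each interval, join consecutive switching nodes by an edge drawn outside the cycle. The ends of each added edge are either together in all patterns or apart in all patterns. Give it weight $M$ in the first case and $-M$ in the second. Up to an additive constant, this is a penalty of $M$ for violating the relation. Merge parallel edges by adding their weights.

**Theorem 5.2.** *Signed cut is NP-hard on connected shallow apex graphs with polynomially bounded integer weights.*

**Proof:** The constructed graph is connected and has polynomial size and weights. The edges between switching nodes neither cross nor nest. Each constant node is therefore on the outer face, or on a face separated from it by one such edge. So the graph is shallow apex.

All costs and penalties are nonnegative. A cut has no penalty exactly when it represents a circulation with the pattern of some $(a,b)$. Such cuts exist and cost less than $M$. By Lemma 5.1 and (1), the optimum is an explicit constant minus $2\mu$. ∎

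With Lemma 4.1, this proves Theorem 1.1(a).

## 6 The structure of graphs with no $Y_t$ minor

A node set $B$ is *$\theta$-linked* if, for every set $S$ of fewer than $\theta$ nodes, some component of $G-S$ contains more than half of $B$. We call this component *big* and the others *small*.

**Theorem 6.1.** *For every $t\ge2$ there are $\alpha,g,\theta$ with the following property. Given a $Y_t$-minor-free graph $G$ and a $\theta$-linked set $B$, one can find in polynomial time disjoint sets $A,K$ with $|A|\le\alpha$ such that:*

*(i) every component of $G-A-K$ contains at most half of $B$;*

*(ii) every such component has at most three neighbors in $K$, and at most two if it has a neighbor in $A$;*

*(iii) the torso of $G$ on $A\cup K$ has genus at most $g$ after $A$ is merged into one node.*

The proof covers the neighbors of $A$ by a bounded number of faces. Face covers of this kind were obtained in [3, 8] under a different hypothesis, the absence of a rooted $K_{2,t}$ minor. All separators below have size bounded in terms of $t$. The number $\theta$ is chosen last, large enough for all of them.

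### 6.1 Preparing an embedding

Call $(A,K)$ *central* if it satisfies (i). Then $|A|+|K|\ge\theta$, so $K$ is large. Let $\Gamma$ be the torso of $G-A$ on $K$. For a bounded set $S\subseteq K$, the big component of $G-A-S$ meets $K$ in one component of $\Gamma-S$, which we also call big. Big components shrink as $S$ grows, so any two of them intersect.

To *trim at $S$* is to remove from $K$ all small components of $\Gamma-S$. This preserves centrality, and each newly formed component of $G-A-K$ has its $K$-neighbors in $S$. If $S$ is a clique, the new torso is a subgraph of the old one. If $|S|\le2$, at most one new edge appears, and it can be drawn along a path through the removed nodes. Trimming at sets of size at most two for as long as possible makes the torso 3-connected.

A *triangular cell* is the union of all components of $G-A-K$ whose set of $K$-neighbors is a given triple $\{u,v,w\}$.

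**Lemma 6.2.** *There is a $g_0$ depending on $t$ for which the following can be found in polynomial time: a central pair with $|A|\le4g_0$ and $\Gamma$ 3-connected, and a cellular embedding of $\Gamma$ of genus at most $g_0$. Every component of $G-A-K$ has at most three neighbors in $K$, and every triangular cell, with neighbors $u,v,w$, satisfies:*

*(a) $uvw$ bounds a face;*

*(b) contracting parts of the cell into $u,v,w$ produces all three edges of the triangle;*

*(c) if the cell has a neighbor in $A$, then for every ordering of $u,v,w$ there are disjoint paths through the cell from $u$ to $w$ and from $v$ to $A$.*

**Proof:** By Lemma 4.2 we may apply (K2). The intersection of two adjacent bags is a clique in a graph that has bounded genus after boundedly many deletions, so it has bounded size. Direct each tree edge toward the big component left by deleting this intersection, and take a bag with no outgoing edge. Let $A$ be its deleted nodes and $K$ the rest. This pair is central, and $\Gamma$ has genus at most $g_0$.

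Repeat the following steps while any of them applies.

- Trim at a set of size at most two, if this removes a node.
- If a triangle bounds no disk, move its nodes to $A$ and trim at the empty set. Cutting the surface along the triangle shows that the genus drops.
- If a triangle bounds a disk but no disk face, trim at the triangle. One side becomes empty, and we replace that side by a disk.

Each step lowers the genus or $|K|$ and raises neither. At the end $|A|\le4g_0$ and every triangle bounds a face. There is no $K_4$, since its four faces would cover the surface while $K$ is large. Hence every component has at most three $K$-neighbors, and (a) holds.

Suppose a cell violates (c) for the ordering $u,v,w$. Take the cell with its edges to $u,v,w$. Add a node $a$ adjacent to those nodes of the cell that have a neighbor in $A$, and add the cycle $uvwa$. Apply (K3), delete $a$ from the drawing, and insert the drawing into the face $uvw$, adding its nodes to $K$. A new component with a neighbor in $A$ was adjacent to $a$, so it has at most two neighbors in $K$. The new triangular cells therefore satisfy (a) and (c).

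Next, suppose a cell violates (b). By (K4), some node of the cell separates $u,v,w$ from one another. Add this node to $K$ and draw it in the face. The remaining components of the cell have at most two $K$-neighbors.

Finally, trim at sets of size at most two, and make the embedding cellular. Each triangular cell either disappears or remains unchanged. ∎

### 6.2 Selecting roots

For every triangular cell with a neighbor in $A$, insert a node in its face and join it to the three corners. Call the resulting graph $\Gamma^+$. An inserted node has a clique as its neighborhood. It therefore does not affect connections between other nodes, and the notion of a big component extends to $\Gamma^+$.

The *roots* are:

- the inserted nodes;
- the nodes of $K$ adjacent to $A$;
- the $K$-neighbors of each component of $G-A-K$ that is adjacent to $A$ and has at most two $K$-neighbors.

Two nodes *see* each other if they lie on a common face of $\Gamma^+$.

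Fix a large number $\nu$ depending on $t$. A *pocket* of a node $r$ is a small component of $\Gamma^+-S$ containing $r$, for some $S$ with $|S|\le4\nu$.

Each node has at most $4^{4\nu}$ maximal pockets. Suppose instead that $P_1,\dots,P_s$ are maximal pockets of $r$ with $s=4^{4\nu}+1$. Let $Y$ be the big component after all sets $N(P_i)$ are deleted. Any set of at most $4\nu$ nodes separating $r$ from $Y$ leaves $r$ in a pocket, because big components intersect. By maximality, each $N(P_i)$ is an important separator. This contradicts (K5).

We build a set $R$ of roots, starting from $R=\emptyset$ and repeating three steps.

1. Let $D$ consist of $R$, the sets $N(P)$ for all maximal pockets $P$ of members of $R$, and all nodes that see three members of $R$. Replace each inserted node in $D$ by its three neighbors.
2. Starting from $(A\cup D,K\setminus D)$, trim at sets of size at most two for as long as possible, obtaining $(A\cup D,K')$. A root *survives* if it is in $K'$, or if it is an inserted node with all three neighbors in $K'$.
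3. If $|R|<\nu$ and some surviving root sees no node of $D$, add it to $R$. Otherwise stop.

No two members of $R$ see each other, and no node sees four of them. Joining each member of $R$ to all nodes that it sees therefore preserves the embedding. By the bipartite edge bound, at most $2(|R|+g_0)$ nodes see three members. So $|D|$ is bounded in terms of $t$, and the procedure runs in polynomial time.

**Lemma 6.3.** *If $|S|\le4\nu$, then at most $|S\setminus R|/3$ members of $R$ lie in small components of $\Gamma^+-S$.*

**Proof:** Suppose this holds for $R$, and let $r$ be the next root added. Let $Y$ be the big component of $\Gamma^+-D$.

The graph $\Gamma-D$ contains a subdivision of the 3-connected torso on $K'$. After at most two further nodes are deleted, the remaining nodes of $K'$ thus lie in one component, which is big by centrality. Since $r$ survives, $r\in Y$, and $r$ stays in the big component when at most two other nodes are deleted.

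Given $S$, let $R_0$ be the members of $R$ in small components of $\Gamma^+-S$. Let $S_0\subseteq S$ be the union of the neighborhoods of these components. By induction, $|S_0\setminus R|\ge3|R_0|$. Each of these components lies in a maximal pocket, so the definition of $D$ gives $(S_0\cup R)\cap Y=\emptyset$. In particular $r\notin S_0$, which proves the claim if $r$ is not in a small component.

If $r$ is in a small component, then deleting $S\cap Y$ from $\Gamma^+-D$ also leaves it in a small component. Hence $|S\cap Y|\ge3$. These nodes lie outside $S_0\cup R\cup\{r\}$, which proves the claim. ∎

### 6.3 Many selected roots give a $Y_t$ minor

**Lemma 6.4.** *If $\nu$ is large enough, the procedure stops with $|R|<\nu$.*

**Proof:** Suppose $|R|=\nu$. Delete from $\Gamma^+$ the inserted nodes not in $R$, obtaining $\Gamma_R$.

**A grid below the roots.** Replace each $r\in R$ by three copies with the same neighbors as $r$. Call this graph $J$, and let $Z$ be the set of $3\nu$ copies. Orienting separations toward big components gives a tangle of large order in $J$. Indeed, the big component left by three separators together avoids all three small sides.

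Suppose the big component of $J-S$ misses $Z$, where $|S|<3\nu$. Let $R_1$ be the roots with all three copies in $S$. Every other member of $R$ has no neighbor in the big component. It therefore lies in a small component of $\Gamma^+-((S\setminus Z)\cup R_1)$. Lemma 6.3 gives $|S\setminus Z|\ge3(\nu-|R_1|)$, so $|S|\ge3\nu$, a contradiction.

By (K6), $J$ has a square grid minor with $(t+1)\nu+2$ rows, with a copy at the top of each of the first $3\nu$ columns. From each copy take a *column path*, which visits the branch sets of its column in order. In $\Gamma_R$, every $r\in R$ now has three column paths. All these paths are disjoint apart from their starting nodes.

A *hook* on three columns consists of a path joining the two outer columns, and a disjoint path joining the middle column to a member of $R$. We will find $t|A|$ disjoint hooks on noninterleaving triples of columns, attached to the top of $t$ rows that they otherwise avoid.

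Give each $r\in R$ the interval from its first column to its last. Either $\sqrt\nu$ of these intervals share an interior point, or $\sqrt\nu$ of them are pairwise disjoint.

**Case 1: a common point.** Here all first columns precede all last columns. Order the roots by first column. By the Erdős–Szekeres theorem, at least $\nu^{1/4}$ of them have their last columns in monotone order. Divide these into consecutive triples $r,r',r''$.

Go up the first column path of $r$, down its last column path to row 3, along row 3 to the last column of $r''$, up to $r''$, and down its first column path. Together with the first column path of $r'$, this is a hook on the three first columns. Monotonicity makes the segments of row 3 disjoint. We attach these hooks to rows $4,\dots,t+3$.

**Case 2: disjoint intervals.** Consider only these $\nu_1\ge\sqrt\nu$ roots. The *rim* of $r$ is the set of other nodes on its faces in $\Gamma_R$. Join each of these roots to its rim inside its faces, obtaining an embedded graph $\Gamma^*$.

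Two roots *conflict* if their rims meet, or if the rim of one meets a column path of the other. Conflicts of the second kind are edges of the minor of $\Gamma^*$ obtained by contracting each root with its three paths. Nodes in exactly two rims give the edges of another minor. At most $2(\nu_1+g_0)$ nodes lie in three rims, and none lies in four. So there are $O(\nu_1+g_0)$ conflicts, and we can keep $\Omega(\nu_1)$ roots with no conflict.

Divide the rows below row 2 into $\nu$ bands of $t+1$ consecutive rows. The bipartite graph recording which rims meet which bands is a minor of $\Gamma^*$. It has at most $2(2\nu+g_0)\le5\nu$ edges. Fix a band met by at most five rims, and discard those roots.

For each remaining root $r$, let $T_r$ be the union of the branch sets in the top row of the band, from the first column of $r$ to its last. Follow the column paths of $r$ until they reach $T_r$, and join their ends by a minimal tree in $T_r$. This gives three internally disjoint paths $Q_1,Q_2,Q_3$, in column order, from $r$ to a node of $T_r$.

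Take the union of these paths with the closed faces at $r$. These unions are disjoint for different roots. After discarding at most $g_0$ more roots, each union has a planar neighborhood, which we view as part of a sphere.

Let $\Phi$ be the region of this sphere that is bounded by $Q_1\cup Q_3$ and avoids $Q_2$. Delete the edges at $r$ inside $\Phi$, so that the faces at $r$ inside $\Phi$ merge. The merged face has exactly one corner at $r$, since the other corners lie outside $\Phi$. The rest of the boundary walk through this corner joins $Q_1$ to $Q_3$, uses only rim nodes, and stays in the closure of $\Phi$. It therefore avoids $r$, the band and $Q_2$.

This gives a hook on the three columns of $r$. The hooks of different roots are disjoint because there are no conflicts. We attach them to the last $t$ rows of the band.

**Returning to $G$.** For large $\nu$, either case gives $t|A|$ hooks. Realize the edges of each unselected triangular cell by Lemma 6.2(b). Contract each component with one or two $K$-neighbors into one of them, choosing a member of $R$ when there is one. There is at most one, since members of $R$ are nonadjacent. This realizes the corresponding torso edges and makes every non-inserted member of $R$ adjacent to $A$.

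Now consider an inserted node $z\in R$. Its three neighbors lie on its three column paths, in rows 1 or 2. In Case 1, its cell is needed only for one path, either between two corners or from a corner to $A$. In Case 2 its rim is the triangle, and the cell is needed for exactly the two paths of Lemma 6.2(c).

Thus the grid and the hooks exist in a minor of $G$, with each middle path extended to $A$. At least $t$ middle paths end at the same node of $A$. They give a $Y_t$ minor, a contradiction. ∎

### 6.4 Proof of Theorem 6.1

When the procedure stops, every surviving root sees a node of $D$. We output the central pair $(A\cup D,K')$, so (i) holds.

No inserted node survives, since it sees only its three neighbors. A component with three neighbors in $K'$ belongs to an original triangular cell, so it is adjacent to neither $A$ nor $D$. This proves (ii).

The torso $\Gamma'$ on $K'$ inherits an embedding from $\Gamma-D$. Call a face of $\Gamma'$ *special* if it contains a node of $D$. There are at most $|D|$ special faces. Every node of $K'$ that sees $D$ lies on a special face. This includes all surviving roots and all $\Gamma$-neighbors of $D$.

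Let $P$ be a component of $\Gamma-D-K'$. It has at most two neighbors in $K'$, so it is adjacent to $D$, because $\Gamma$ is 3-connected. If no edge of $\Gamma'$ is drawn through $P$, then $P$ lies in a special face. Otherwise, a path from $D$ through $P$ reaches the interior of that edge, so the edge borders a special face. In both cases the neighbors of $P$ in $K'$ lie on special faces.

These cases cover every node of $K'$ that is adjacent to $A\cup D$ in the torso of $G$ on $A\cup D\cup K'$. Put a new node in each special face, join it to the nodes on that face, and merge all the new nodes. The result has genus at most $g_0+2|D|$ and contains the graph in (iii). ∎

## 7 The algorithm

Let $G$ be $Y_t$-minor-free. Take $\alpha,g,\theta$ from Theorem 6.1, and let $\beta=2(\theta+\alpha+4)$.

A *subproblem* is a connected set $U$ with $|N(U)|<\beta$. Its *table* gives, for each assignment of sides to $N(U)$, the minimum weight of the cut edges having an end in $U$. The components of $G$ are the initial subproblems. The control of boundary sizes below follows [17], and the replacement of small tables by edges follows [2, 12].

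**Splitting.** Let $G'=G[U\cup N(U)]$. If $G'$ has at most $\beta$ nodes, compute the table by enumeration. Otherwise extend $N(U)$ to a set $B$ of exactly $\beta$ nodes of $G'$, and test by enumeration whether $B$ is $\theta$-linked.

- If it is not, some set $S$ of fewer than $\theta$ nodes leaves at most half of $B$ in each component. Put $A^*=B\cup S$ and $K^*=\emptyset$.
- If it is, apply Theorem 6.1. Let $A^*$ consist of $A$, $B$, and the neighbors of every component of $G'-A-K$ that meets $B$. Put $K^*=K\setminus A^*$.

The *children* of $U$ are the components of $G'-A^*-K^*$. Each has at most $\beta/2+\max(\theta,\alpha+3)<\beta$ neighbors. They are disjoint proper subsets of $U$, because $B$ meets $U$. Hence there are at most $n$ subproblems in total.

In both cases $|A^*|$ is bounded. Each child has at most three neighbors in $K^*$, and at most two if it is adjacent to $A^*$. The torso on $A^*\cup K^*$, with $A^*$ merged into one node, has genus at most $g+2|A^*|$.

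**Combining.** Enumerate the assignments of sides to $A^*$. For each one, merge $A^*$ into a node $o$ placed in $\bar S$. An edge of weight $w$ from $K^*$ to a node fixed in $\bar S$ becomes an edge to $o$ of weight $w$. If the node is fixed in $S$, it becomes an edge of weight $-w$, plus the constant $w$. Edges within $A^*$ that have an end in $U$ contribute a constant.

The table of each child is now a function of the sides of at most three nodes, counting $o$ if the child is adjacent to $A^*$. It depends only on how these nodes are partitioned. For three nodes $u,v,w$, let $f_0$ be its value when they are together, and let $f_u$ be its value when $u$ is alone, and similarly for $v,w$. The function equals $f_0$ plus the cut value of a triangle, in which the edge $[u,v]$ has weight
$$\tfrac12(f_u+f_v-f_w-f_0)$$
and the other two edges are weighted symmetrically. For two nodes a single edge suffices, and for fewer the function is constant.

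After doubling, this is a signed cut instance of bounded genus with integer weights polynomial in $n$ and $W$. Solve it by (K1). Minimizing over the assignments to $A^*\setminus N(U)$ gives the table of $U$.

**Theorem 7.1.** *For fixed $t$, signed cut on $Y_t$-minor-free graphs is solvable in time polynomial in $n$ and $W$.*

**Proof:** Every edge with an end in $U$ either has an end in exactly one child or has both ends in $A^*\cup K^*$. The tables are therefore correct by induction. There are at most $n$ of them, and each requires polynomial work and a bounded number of calls to (K1). An optimal cut is recovered by backtracking. ∎

A minor-closed class that omits a shallow apex graph excludes some $Y_t$, by Lemma 4.2. With Lemma 4.1, this proves Theorem 1.1(b).

## 8 Brief remarks

**One excluded minor.** Assume P $\ne$ NP. With polynomially bounded weights, the three problems are polynomial on $H$-minor-free graphs exactly when $H$ is a minor of a shallow apex graph. For example, $K_{3,t}$ is a minor of $Y_t$. Take the nodes $p_{3i-1}$ on one side, and the apex, the second row and the path $p_1p_3p_4p_6\cdots$ on the other.

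For the opposite outcome, let $H$ be the $6\times6$ grid together with a node adjacent to all grid nodes. This is an apex graph. Deleting any grid node leaves it nonplanar, so in any model of $H$ in a shallow apex graph, the branch set of the added node would contain the apex. Deleting this branch set and contracting the others would draw the grid with every node on a face touching the outer face. Such a drawing is 2-outerplanar and has treewidth at most 5, whereas the grid has treewidth 6. So the problems are NP-hard on $H$-minor-free graphs.

**Unit weights.** If $H$ is 3-connected, the same classification holds for unweighted maximum cut on $H$-minor-free graphs. Replace an edge of weight $w$ by $w$ paths of length three. They contribute $3w$ if the ends are apart and $2w$ otherwise. This operation is a 2-sum with a series-parallel graph, so it creates no $H$ minor. We have not classified unweighted maximum cut on all minor-closed classes.

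**Large weights.** The running time in Theorem 1.1(b) is polynomial in $W$, and we do not claim that it is polynomial in $\log W$. This dependence enters only through (K1). For weights written in binary, Section 7 is a polynomial-time reduction of signed cut on $Y_t$-minor-free graphs to signed cut on graphs of bounded genus.
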